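\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\EE{\mathbb{E}}
\def\Net{\mathcal{NN}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\DeclareMathOperator{\aco}{aco}

\begin{document}
\title{Exact approximation orders in Sobolev norms for norm constrained ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximation of the unit ball of $W^{n,p}((0,1)^d)$, $1\le p\le\infty$, in the $W^{1,p}$-norm by ReLU networks with $L$ hidden layers and path norm at most $K$. Let $p_1=2$, $p_{L+1}=(4p_L+2d-2)/d$ and $s=2+(d-1)/\min\{p,p_L\}$. For $n<s$ we obtain the error $\mathcal{O}(K^{-(n-1)/(s-n)})$ with polynomial width, with a logarithmic loss only if $L\ge2$ and $p=p_L$. For $n>s$ a bounded norm suffices for every accuracy. Our lower bounds match up to constants when $p<p_L$, and also when $p>p_L$ and $d\ge4$. Thus the benefit of depth is governed by $p$. There is none for $p\le2$, and it is exhausted after finitely many layers whenever $p<\infty$ and $2+(d-1)/p>d/2$. This improves the rate $K^{-(n-1)/(d+d/p+1)}$ of Li and Yang. We also treat errors in $W^{1,q}$ with $q\ne p$.
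\end{abstract}

\section{Introduction}

The approximation power of ReLU networks is usually measured by their size \cite{Yar,GKP}. For over-parameterized networks a norm of the weights is more informative, because it controls generalization at every width \cite{NTS}. When a network represents the solution of a differential equation, its gradient must be accurate too. One is thus led to ask what error in a Sobolev norm can be reached with a given path norm $K$.

Most earlier work concerns uniform approximation of H\"older functions of order $n$ in $d$ variables. Jiao, Wang and Yang \cite{JWY} proved the upper bound $K^{-n/(d+1)}$ and, at fixed depth and for $n<d/2$, the lower bound $K^{-n/(d/2-n)}$. Yang and Zhou \cite{YZ} reached $K^{-n/(s-n)}$ with one hidden layer, where $s=(d+3)/2$ is also the index of the Sobolev embedding in \cite{MSX}. Maiale \cite{Mai} recently lowered this index to $(d+3)/2-(d-1)/(4d+2)$ with two hidden layers. Embeddings into spaces of shallow networks for other integrability exponents are studied in \cite{HT,LW}.

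For targets in $W^{n,p}$ and errors in $W^{1,p}$, Li and Yang \cite{LY} proved the rate $K^{-(n-1)/((d+3)/2-n)}$ for shallow networks when $p\ge2$ and $n<(d+3)/2$. For deep networks they proved the rate $K^{-(n-1)/(d+d/p+1)}$ for all $n\ge2$ and all $p$. They asked what shallow networks do outside the first range, and whether deep networks can do better.

We answer both questions. The relevant index is
\begin{equation}\label{eq:index}
s=2+\frac{d-1}{\min\{p,p_L\}},\qquad\text{where}\quad p_1=2,\quad p_{L+1}=\frac{4p_L+2d-2}{d}.
\end{equation}
Our contributions are the following.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item For all $1\le p\le\infty$ and $n<s$, networks of depth $L$ and width $K^{2d/(s-n)}$ achieve the $W^{1,p}$-error $CK^{-(n-1)/(s-n)}$. A logarithm is lost only if $L\ge2$ and $p=p_L$. For $n>s$, a fixed $K$ gives arbitrary accuracy.
\item This order is exact if $p<p_L$, and then no increase of width or depth improves it. For $p>p_L$ and $d\ge4$ it is the exact order at depth $L$.
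\item For errors in $W^{1,q}$, the exponent is decided by three competing types of targets: those concentrated at a point, along a segment, or on the whole cube.
\end{enumerate}

For the upper bound, we write one level of a wavelet expansion as an average of products of a coarser function and univariate sign patterns. This uses Kashin's representation \cite{Kas,LV}, and each such step costs one layer. Multiplying by an amplitude in an additional layer, and gaining a square root by averaging, is also the mechanism of \cite{Mai}, where the average is over ridge directions. Our factorization can be iterated, and its block sizes are adapted to the sparsity of the coefficients. This adaptation produces the dependence on $p$. The first lower bound rests on the fact, due to Nakhleh and Nowak \cite{NN}, that depth does not create oscillation along lines. The second rests on an entropy estimate without logarithmic factors, which extends the shallow estimate of Siegel and Xu \cite{SX}.

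Section \ref{sec:main} states the results. Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:mixed} contain the proofs, and Section \ref{sec:concl} lists the remaining questions. General tools are collected in the Appendix.

\subsection{Notation}
Throughout, $d\ge2$, $\Omega=(0,1)^d$, $\NN_0=\NN\cup\{0\}$ and $\sigma(t)=\max\{t,0\}$. Function norms are over $\Omega$ unless another domain is shown, and $\|c\|_p$ is the $\ell^p$-norm of an array $c$. We write $\aco T$ for the set of finite sums $\sum y_ix_i$ with $x_i\in T$ and $\sum|y_i|\le1$. The entropy number $e_k(T,X)$ is the infimum of the radii for which $2^{k-1}$ balls of $X$ cover $T$.

The letters $C,C_0,C_1$ and $c_0,c_1$ denote positive constants whose values may vary. They may depend on $d,n,p,L$ and on other fixed exponents and functions, but never on $W$, $K$, a scale or an accuracy. Two-sided bounds with such constants are written $\asymp$.

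\section{Sharp rates for norm constrained neural networks}\label{sec:main}

We use the network class of \cite{JWY,LY}. Let $T_\ell(x)=A_\ell x+b_\ell$. The set $\Net(W,L,K)$ consists of the functions
\[
\phi=A_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_0
\]
whose $L$ hidden layers have at most $W$ neurons each, and whose weights satisfy
\[
\|A_L\|\prod_{\ell=0}^{L-1}\max\{\|(A_\ell,b_\ell)\|,1\}\le K.
\]
Here $\|\cdot\|$ is the largest $\ell^1$-norm of a row. With $\cF_{d,n,p}$ the unit ball of $W^{n,p}(\Omega)$, put
\[
\cE(W,L,K)=\sup_{f\in\cF_{d,n,p}}\ \inf_{\phi\in\Net(W,L,K)}\|f-\phi\|_{W^{1,p}}.
\]

\begin{definition}
Let $p_L$ and $s$ be given by \eqref{eq:index}, and let $s_L=2+(d-1)/p_L$. We call the pair $(p,L)$ \emph{exceptional} if $L\ge2$ and $p=p_L$.
\end{definition}

A direct computation gives
\begin{equation}\label{eq:rec}
s=\max\Big\{s_L,\,2+\frac{d-1}p\Big\},\qquad s_1=\frac{d+3}2,\qquad s_{L+1}=2+\frac d2-\frac d{s_L}.
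\end{equation}
The numbers $p_L$ increase strictly. Their limit $p_\infty$ is $2(d-1)/(d-4)$ for $d\ge5$ and $\infty$ for $d\le4$. Hence $s_L$ decreases to $\max\{2,d/2\}$.

\begin{theorem}\label{thm:upper}
Let $d,n\ge2$ and $L\ge1$ be integers, and let $1\le p\le\infty$. If $(p,L)$ is not exceptional, there is $C=C(d,n,p,L)$ such that the following holds for all $W\in\NN$ and $K\ge1$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $n<s$, then
\[
\cE(W,L,K)\le C\max\Big\{W^{-\frac{n-1}{2d}},\,K^{-\frac{n-1}{s-n}}\Big\}.
\]
\item If $n>s$ and $K\ge C$, or if $n=s$ and $K\ge C\log(2W)$, then
\[
\cE(W,L,K)\le CW^{-(n-1)/\max\{2d,\,2n-1\}}.
\]
\end{enumerate}
For exceptional pairs the same holds with $K/\log(2K)$ in place of $K$ on the right side of \textnormal{(1)}, and with $\log^2(2W)$ in place of $\log(2W)$ in \textnormal{(2)}.
\end{theorem}

The lower bounds hold at every width.

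\begin{theorem}\label{thm:lower}
Let $d,n\ge2$ and $W,L\ge1$ be integers, $1\le p\le\infty$ and $K\ge1$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $n<2+(d-1)/p$, then, with $c_0=c_0(d,n,p)>0$ independent of $L$,
\[
\cE(W,L,K)\ge c_0K^{-\frac{n-1}{2+(d-1)/p-n}}.
\]
\item If $n<s_L$, and $d\ge4$ or $L=1$, then, with $c_0=c_0(d,n,p,L)>0$,
\[
\cE(W,L,K)\ge c_0K^{-\frac{n-1}{s_L-n}}.
\]
For $d=3$ and any $L$, this holds with $s_L$ replaced by any $\alpha\in(n,s_L)$ and with $c_0$ depending also on $\alpha$.
\end{enumerate}
\end{theorem}

Together, the two theorems give the exact order.

\begin{corollary}\label{cor:exact}
Let $2\le n<s$. Suppose that $p<p_L$, or that $L=1$, or that $p>p_L$ and $d\ge4$. Then, for all $K\ge1$ and $W\ge K^{2d/(s-n)}$,
\[
\cE(W,L,K)\asymp K^{-\frac{n-1}{s-n}}.
\]
\end{corollary}

Let us compare this with earlier bounds. To reach the error $N^{-(n-1)}$, the deep networks of \cite{LY} use norm $N^{d+d/p+1}$ and width $N^{2d+n}$. For $n<s$ and non-exceptional pairs, ours use norm $N^{s-n}$ and width $N^{2d}$. For $p>2$ and $L\ge2$, our index is below the shallow index $(d+3)/2$. Already $s_2=d/2+6/(d+3)$ is below the index obtained in \cite{Mai} for the uniform error.

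The role of depth depends on $p$. For $p\le2$, one hidden layer is optimal among all depths. In particular, the dependence on $K$ in the shallow bound of \cite{LY} cannot be improved at $p=2$ by any depth, and it fails for $p<2$. For $2<p<p_\infty$, the index decreases with $L$ until $p_L\ge p$ and then stays constant. For $p\ge p_\infty$ it decreases at every step.

For example, let $d=4$, $n=2$ and $p=6$. The deep bound of \cite{LY} is $K^{-3/17}$. The exact orders are $K^{-2/3}$, $K^{-7/6}$ and $K^{-5/3}$ for $L=1,2,3$, and $K^{-2}$ for every $L\ge4$.

The error may also be measured with a different integrability exponent.

\begin{theorem}\label{thm:mixed}
Let $d,n\ge2$ and $L\ge1$ be integers, $1\le p,q\le\infty$, and $\delta=1/p-1/q<(n-1)/d$. Suppose that
\[
\Gamma=\max\Big\{\frac{1+d/p-n}{n-1-d\delta},\ \frac{2+(d-1)/p-n}{n-1-(d-1)\delta},\ \frac{s_L-n}{n-1}\Big\}
\]
is positive and is attained by exactly one of the three terms. If this is the last term, assume that $d\ge4$ or $L=1$. Then, for $K\ge1$,
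\[
\inf_{W\in\NN}\ \sup_{f\in\cF_{d,n,p}}\ \inf_{\phi\in\Net(W,L,K)}\|f-\phi\|_{W^{1,q}}\asymp K^{-1/\Gamma}.
\]
\end{theorem}

\begin{remark}\label{rem:gaps}
An affine change of variables alters $K$ by a constant factor. By Sobolev extension, the results therefore hold on the unit ball as well.

For $n<s$, Corollary \ref{cor:exact} omits two cases. For exceptional pairs, our bounds differ by a power of $\log K$. The other case is $d\le3$, $L\ge2$ and $p>p_L$, which forces $n=2$. There we obtain the sharp exponent if $d=3$, and we make no claim of sharpness if $d=2$. We have also not optimized the width. For $p\ge2$, the shallow bound of \cite{LY} has the better width term $W^{-(n-1)/d}$.
\end{remark}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We first approximate functions that live at a single scale, and then sum over the scales. Networks are combined by the rules of Lemma \ref{lem:calculus}.

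A \emph{profile} is a function $\psi(x)=\prod_{l=1}^d\psi_l(x_l)$ with real $\psi_l\in C_c^{d+3}(\RR)$. For a real number $N\ge1$, a finitely supported real array $c=(c_m)_{m\in\ZZ^d}$ and a Lipschitz function $g$, put
\[
S_N^\psi c(x)=\sum_m c_m\psi(Nx-m),\qquad \|g\|_{(N)}=\max\{\|g\|_{L^\infty},N^{-1}\|\nabla g\|_{L^\infty}\}.
\]
The norm $\|g\|_{(N)}$ is non-increasing in $N$, and $\|g_1g_2\|_{(N)}\le2\|g_1\|_{(N)}\|g_2\|_{(N)}$. Since the translates of $\psi$ have bounded overlap,
\begin{equation}\label{eq:bern}
\|S_N^\psi c\|_{(N)}\le C\|c\|_\infty,\qquad \|S_N^\psi c\|_{W^{i,p}(\RR^d)}\le CN^{i-d/p}\|c\|_p\quad(0\le i\le d+3).
\end{equation}

We begin with one hidden layer. The $\ell^2$ part of the next lemma is the Radon transform argument of \cite{OWSS,MSX}. For the $\ell^1$ part, compare \cite{LW}.

\begin{lemma}\label{lem:shallow}
Let $c=c'+c''$ and $N\|c'\|_1+N^{3/2}\|c''\|_2\le\Lambda$. For every real $k\ge1$ there is $\phi\in\Net(C(N^d+k^2),1,C\Lambda)$ with
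\[
\|S_N^\psi c-\phi\|_{(N)}\le C\Lambda N^{-3/2}k^{-1}.
\]
\end{lemma}

\begin{proof}
For real $u\in C_c^{d+3}(\RR^d)$ and $\omega\in\mathbb{S}^{d-1}$, let $\widehat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$ and
\[
G^u_\omega(t)=\frac1{2(2\pi)^d}\int_\RR\widehat u(\rho\omega)|\rho|^{d-1}e^{i\rho t}\,d\rho.
\]
This is a real $C^2$ function, and $u(x)=\int_{\mathbb{S}^{d-1}}G^u_\omega(\omega\cdot x)\,d\omega$ by Fourier inversion. For $x\in\Omega$, Taylor's formula gives
\begin{equation}\label{eq:radon}
u(x)=u(0)+\nabla u(0)\cdot x+\sum_\pm\int_{\mathbb{S}^{d-1}}\int_0^{\sqrt d}(G^u_\omega)''(\pm b)\,\sigma(\pm\omega\cdot x-b)\,db\,d\omega.
\end{equation}
The representing measure has total variation at most the seminorm
\[
I(u)=\int_{\mathbb{S}^{d-1}}\int_{-\sqrt d}^{\sqrt d}|(G^u_\omega)''(b)|\,db\,d\omega.
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
I(u)^2\le C\int_{\RR^d}\|\xi\|_2^{d+3}|\widehat u(\xi)|^2d\xi\le C\|u\|_{L^2(\RR^d)}\|u\|_{W^{d+3,2}(\RR^d)}.
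\]
Hence $I(S_N^\psi c'')\le CN^{3/2}\|c''\|_2$ by \eqref{eq:bern}.

For $u=\psi(N\cdot-m)$ we have $G_\omega^u(t)=G^\psi_\omega(Nt-\omega\cdot m)$. The functions $\rho\mapsto|\rho|^{d+1}\widehat\psi(\rho\omega)$ are bounded in $W^{1,2}(\RR)$ uniformly in $\omega$, so the functions $(G^\psi_\omega)''$ are bounded in $L^1(\RR)$. Therefore $I(u)\le CN$, and $I(S_N^\psi c')\le CN\|c'\|_1$.

Now take $u=S_N^\psi c$, so that $I(u)\le C\Lambda$. The affine part of \eqref{eq:radon} is realized by two neurons with norm at most $CN\|c\|_\infty\le C\Lambda$. Apply Lemma \ref{lem:siegel} to the integral with $W=\lceil N^d+k^2\rceil$. The error is at most $C\Lambda k^{-1}N^{-3/2}$, and its gradient is at most $C\Lambda k^{-1}N^{-1/2}$.
\end{proof}

Next we treat univariate functions and products. The point of the second part is that the norms of the factors are not multiplied.

\begin{lemma}\label{lem:product}
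Let $N,K\ge1$ and $0<\eta\le1$. The following holds with $C=C(d,C_0)$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item Let $v(x)=g(x_l)$, where $g\in C^2([0,1])$ and $|g^{(i)}|\le C_0N^i$ for $i=0,1,2$. Then $\|v-\phi\|_{(N)}\le C\eta$ for some $\phi\in\Net(CN/\eta,1,CN^2)$.
\item For $0\le l\le d$, let $\|v_l\|_{(N)}\le C_0$, $\phi_l\in\Net(W,L,K)$ and $\|v_l-\phi_l\|_{(N)}\le C_0\eta$. Then $\|v_0\cdots v_d-\phi\|_{(N)}\le C\eta$ for some $\phi\in\Net(C(W+1/\eta),L+1,CK)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Interpolate $g$ linearly on $\lceil N/\eta\rceil$ equal intervals. The error is as claimed. The output weights are $g(0)$, the first slope and the jumps of the slope, and their moduli sum to at most $CN^2$.

(2) We use the polarization identity
\[
P(y):=y_0\cdots y_d=\frac1{2^{d+1}(d+1)!}\sum_{\epsilon\in\{\pm1\}^{d+1}}\epsilon_0\cdots\epsilon_d\,(\epsilon\cdot y)^{d+1}.
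\]
Interpolating $t^{d+1}$ as in (1) gives $\Phi\in\Net(C/\eta,1,C)$ such that $P-\Phi$ has supremum norm and Lipschitz constant at most $C\eta$ on $[-2C_0,2C_0]^{d+1}$. The network $\phi=\Phi(\phi_0,\dots,\phi_d)$ has the stated size and norm. Since $\|\phi_l\|_{(N)}\le2C_0$, we have $\|\phi_0\cdots\phi_d-\phi\|_{(N)}\le C\eta$. Replacing the factors $\phi_l$ by $v_l$ one at a time adds at most $C\eta$.
\end{proof}

The following is a tensor product form of Kashin's representation \cite{Kas,LV}.

\begin{lemma}\label{lem:kashin}
Let $\beta\in\NN$ and $D_\beta=\{0,\dots,\beta-1\}^d$. There are $R\le C(d)\beta^d$ arrays $r^1,\dots,r^R$ on $D_\beta$, of the form $r^\nu_m=\prod_{l=1}^dr^{\nu,l}_{m_l}$ with $r^{\nu,l}_i\in\{\pm1\}$, such that every $y\in\RR^{D_\beta}$ can be written as
\[
y=\frac{32^d}R\sum_{\nu=1}^Ra^\nu r^\nu\qquad\text{with real numbers }|a^\nu|\le\|y\|_2.
\]
\end{lemma}

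\begin{proof}
Let $r$ be uniform on $\{\pm1\}^\beta$ and let $y\in\RR^\beta$ be a unit vector. Since $\EE(r\cdot y)^4\le3$, the Paley--Zygmund inequality and symmetry give $\mathbb{P}(r\cdot y\ge1/2)\ge3/32$. Half-spaces in $\RR^\beta$ have VC dimension $\beta+1$. By the uniform law of large numbers \cite[Section 8.3]{Ver}, some sample of size at most $C\beta$ reproduces the probability of every half-space within $1/32$. The mean of $|r\cdot y|$ over this sample is then at least $\|y\|_2/32$ for all $y\in\RR^\beta$.

Let $r^\nu$ run over all $d$-fold tensor products of sample vectors. Apply the last inequality in one coordinate at a time, using $\EE\|X\|_2\ge\|(\EE|X_i|)_i\|_2$ between the steps. This gives
\[
\frac1R\sum_\nu|r^\nu\cdot y|\ge32^{-d}\|y\|_2,\qquad y\in\RR^{D_\beta}.
\]
The left side is the support function of the compact convex set $\{R^{-1}\sum_\nu a^\nu r^\nu:|a^\nu|\le1\}$. That set therefore contains the Euclidean ball of radius $32^{-d}$.
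\end{proof}

We come to the main construction. Its hypothesis holds, for instance, if $c$ has at most $Nt$ nonzero entries, each of modulus at most $A$.

\begin{lemma}\label{lem:key}
Let $L\in\NN$, let $\psi$ be a profile, and let $N,k\ge1$, $A>0$ and $1\le t\le N^{d-1}$. Suppose that $\|c\|_\infty\le A$ and $\|c\|_2\le B:=A\sqrt{Nt}$. Then there is
\[
\phi\in\Net\big(CN^dk(N+k),\,L,\,CAN^2t^{1/p_L}\big)\quad\text{with}\quad\|S_N^\psi c-\phi\|_{(N)}\le CB/k,
\]
where $C=C(d,L,\psi)$.
\end{lemma}

\begin{proof}
For $L=1$, use Lemma \ref{lem:shallow} with $c'=0$ and $\Lambda=N^{3/2}B=AN^2t^{1/2}$. Assume the lemma at depth $L$ for all profiles. To prove it at depth $L+1$, set
\[
\beta=\big\lfloor t^{1/(2p_L+d-1)}\big\rfloor,\qquad N'=N/\beta,\qquad A'=\beta^{d/2}A,\qquad t'=t\beta^{1-d}.
\]
Since $\beta^{d-1}\le t\le N^{d-1}$, we have $N'\ge1$ and $1\le t'\le(N')^{d-1}$. Moreover $A'\sqrt{N't'}=B$, and
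\begin{equation}\label{eq:balance}
(N')^2(t')^{1/p_L}=N^2\big(t\beta^{-(2p_L+d-1)}\big)^{1/p_L}\le CN^2,\qquad A'\le At^{1/p_{L+1}}.
\end{equation}
Put $\eta=B/(kA')\ge1/k$. If $\eta>1$, then $A\le B/k$, and $\phi=0$ suffices by \eqref{eq:bern}. So assume $\eta\le1$.

{\bf Step 1: factorization.} For $z\in\ZZ^d$ consider the block $y^z=(c_{\beta z+m})_{m\in D_\beta}$. Choose $\rho\in\NN$ with $\operatorname{supp}\psi\subset[-\rho,\rho]^d$. Fix a profile $\chi$ that equals $1$ on $[-\rho-1,\rho+1]^d$ and is supported in $[-\rho-2,\rho+2]^d$. After splitting $c$ into $(2\rho+4)^d$ arrays, we may assume that $y^z=0$ for $z$ outside one coset $Z=Z_1\times\dots\times Z_d$ of $(2\rho+4)\ZZ^d$.

Lemma \ref{lem:kashin}, applied to each block, gives
\[
c_{\beta z+m}=\frac{32^d}R\sum_\nu a^\nu_zr^\nu_m,\qquad|a_z^\nu|\le\|y^z\|_2.
\]
Thus each array $a^\nu=(a^\nu_z)_z$ is finitely supported in $Z$, with $\|a^\nu\|_\infty\le A'$ and $\|a^\nu\|_2\le B$.

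Suppose that $\psi(Nx-\beta z-m)\ne0$ for some $z\in Z$ and $m\in D_\beta$. Then $\|N'x-z\|_\infty\le\rho+1$. Hence $\chi(N'x-z)=1$ and $\chi(N'x-z')=0$ for all other $z'\in Z$, so $S_{N'}^\chi a^\nu(x)=a^\nu_z$. This proves the identity
\begin{equation}\label{eq:factor}
S_N^\psi c=\frac{32^dA'}R\sum_{\nu=1}^Rv_0^\nu v_1^\nu\cdots v_d^\nu,
\end{equation}
where
\[
v_0^\nu=\frac{S^\chi_{N'}a^\nu}{A'},\qquad v_l^\nu(x)=\sum_{z_l\in Z_l}\sum_{i=0}^{\beta-1}r_i^{\nu,l}\psi_l(Nx_l-\beta z_l-i)\quad(1\le l\le d).
\]

{\bf Step 2: realization.} By bounded overlap, $\|v_l^\nu\|_{(N)}\le C$ for $0\le l\le d$. Apply the induction hypothesis to $a^\nu$ with the data $\chi,N',A',t',k$, and divide by $A'$. By \eqref{eq:balance}, this gives a network in
\[
\Net\big(C(N')^dk(N+k),\,L,\,CN^2\big)
\]
that approximates $v_0^\nu$ within $C\eta$ in $\|\cdot\|_{(N')}$, hence in $\|\cdot\|_{(N)}$. Since $1/\eta\le k$, Lemma \ref{lem:product}(1) gives such a network for each $v_l^\nu$ with $l\ge1$ as well. By Lemma \ref{lem:product}(2), each product in \eqref{eq:factor} is approximated within $C\eta$ at depth $L+1$, with width and norm of the same order.

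Finally, form the sum \eqref{eq:factor}. Its width is at most $CR(N')^dk(N+k)\le CN^dk(N+k)$. Its norm is at most $CA'N^2\le CAN^2t^{1/p_{L+1}}$, and its error is at most $CA'\eta=CB/k$.
\end{proof}

For a general array in $\ell^p$, we sort the entries by size and use a different $t$ for each group. Put $\lambda_j=j+1$ if $(p,L)$ is exceptional, and $\lambda_j=1$ otherwise.

\begin{lemma}\label{lem:scale}
Let $N=2^j$ with $j\in\NN_0$, and let $0<\eta\le1$. Suppose that $c$ has at most $N^d$ nonzero entries and $\|c\|_p\le N^{d/p}$. Then $\|S_N^\psi c-\phi\|_{(N)}\le C\eta$ for some $\phi\in\Net(CN^{2d}\eta^{-2},L,C\lambda_jN^s)$.
\end{lemma}

\begin{proof}
Rank the entries by decreasing modulus. The entry of rank $i$ has modulus at most $(N^d/i)^{1/p}$. Let $c'$ consist of the first $N$ entries. By H\"older's inequality,
\[
N\|c'\|_1\le\Lambda:=N^{2+(d-1)/p}\le\min\{N^s,N^{d+1}\}.
\]

{\bf Case 1:} $p\le2$. The rest $c''=c-c'$ satisfies
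\[
\|c''\|_2\le\|c''\|_\infty^{1-p/2}\|c\|_p^{p/2}\le N^{(d-1)(1/p-1/2)+d/2}=\Lambda N^{-3/2}.
\]
Lemma \ref{lem:shallow} with $k=N^d/\eta$ gives the claim.

{\bf Case 2:} $p>2$. Lemma \ref{lem:shallow} with the same $k$ takes care of $c'$. For each power of two $t$ with $2\le t\le N^{d-1}$, consider the entries with rank in $(Nt/2,Nt]$. Write $\mu=t/N^{d-1}$ and $\gamma=1/4-1/(2p)\in(0,1/4]$. Lemma \ref{lem:key} applies to this group with
\[
A=2\mu^{-1/p},\qquad B=2N^{d/2}\mu^{2\gamma},\qquad k=N^{d/2}\mu^\gamma/\eta\ge1.
\]
The error is at most $C\eta\mu^\gamma$. As $N+k\le2N^{d/2}/\eta$, the width is at most $CN^{2d}\eta^{-2}\mu^\gamma$. Both bounds can be summed, because $\sum_t\mu^\gamma\le C$. The norms add up to at most
\[
CN^{2+(d-1)/p}\sum_tt^{1/p_L-1/p}\le C\lambda_jN^s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Extend $f\in\cF_{d,n,p}$ to a function $\widetilde f$ supported in $[-1,2]^d$ with $\|\widetilde f\|_{W^{n,p}(\RR^d)}\le C$. Expand $\widetilde f$ in tensor product Daubechies wavelets of class $C^{d+3}$ with at least $n$ vanishing moments \cite{Dau}, counting the scaling functions in level $0$. By the Bramble--Hilbert lemma, the coefficient $2^{jd}\int\widetilde f(x)\psi(2^jx-m)\,dx$ is bounded by $C2^{j(d/p-n)}$ times the $W^{n,p}$-norm of $\widetilde f$ on a cube of side $C2^{-j}$ centered at $2^{-j}m$. Hence $\widetilde f=\sum_{j\ge0}u_j$, where $u_j$ is a sum of at most $C$ functions $S^\psi_{2^j}c$ with
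\begin{equation}\label{eq:wavelet}
|\operatorname{supp}c|\le2^{jd},\qquad\|c\|_p\le C2^{j(d/p-n)}.
\end{equation}
Only finitely many profiles occur. By \eqref{eq:bern}, $\sum_{j>J}\|u_j\|_{W^{1,p}}\le C2^{-J(n-1)}$ for every $J\in\NN_0$.

For $j\le J$, apply Lemma \ref{lem:scale} to the rescaled summands of $u_j$ with $\eta_j=2^{-(J-j)(n-1/2)}$, and add the networks. The total error in $W^{1,\infty}$ is at most $C\sum_{j\le J}2^{j(1-n)}\eta_j\le C2^{-J(n-1)}$. The total width is at most $C\sum_{j\le J}2^{2jd}\eta_j^{-2}\le C2^{J\max\{2d,2n-1\}}$, because $2d\ne2n-1$. Thus $\cE(W,L,K)\le C2^{-J(n-1)}$ whenever
\[
W\ge C_12^{J\max\{2d,2n-1\}}\qquad\text{and}\qquad K\ge C_1\sum_{j=0}^J\lambda_j2^{j(s-n)}.
\]
If $n<s$, then $n\le d$, since $s\le d+1$, and the maximum equals $2d$. All assertions follow by taking the largest admissible $J$. If no $J$ is admissible, they follow from $\cE(W,L,K)\le1$.
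\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Following \cite{EW,NN}, we remove the width by passing to iterated convex hulls. On $\overline\Omega$ define
\[
\cB_0=\{\omega\cdot x+b:\|\omega\|_1+|b|\le1\},\qquad\cB_{L+1}=\aco\{\sigma(g):g\in\cB_L\}.
\]
These sets contain the constant $1$. Their elements are continuous, piecewise affine and bounded by $1$. By homogeneity, a network in $\Net(W,L,K)$ can be rescaled so that $\|(A_\ell,b_\ell)\|\le1$ for $\ell<L$ and $\|A_L\|\le K$. Therefore
\[
\Net(W,L,K)\subset K\cB_L.
\]

The first lemma is a form of the univariate depth saturation of \cite{NN}. For a continuous piecewise affine $g$ on $[0,1]$ with successive slopes $y_1,\dots,y_k$, let $V(g)$ be the total variation of the sequence $(0,y_1,\dots,y_k,0)$.

\begin{lemma}\label{lem:line}
If $g$ is obtained from $\phi\in\cB_L$ by fixing all variables but one, then $V(g)\le2$.
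\end{lemma}

\begin{proof}
This is clear for $L=0$, and $V$ is a seminorm. So it is enough to show $V(\sigma(g))\le V(g)$. Refine the partition so that on each open piece either $g>0$ or $g\le0$. Passing to $\sigma(g)$ replaces the slopes in each maximal run of pieces of the second kind by zeros. In the padded sequence, the entry $y_-$ before such a run is nonpositive and the entry $y_+$ after it is nonnegative. The new variation between them is $|y_-|+|y_+|=|y_+-y_-|$, which is at most the old one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}\textnormal{(1)}]
Fix a nonzero $\zeta\in C_c^\infty(\Omega)$. For $N\in\NN$ let
\[
G(x)=\sum_{i=0}^{N-1}\zeta(Nx_1-i,Nx_2,\dots,Nx_d).
\]
This function is supported in the tube $(0,1)\times(0,1/N)^{d-1}$. Hence $f=c_0N^{(d-1)/p-n}G$ belongs to $\cF_{d,n,p}$ for small $c_0$. Let $\phi\in K\cB_L$. Integration by parts on each line of the tube and Lemma \ref{lem:line} give $|\int\partial_1\phi\,\partial_1G|\le CKN^{1-d}$. On the other hand,
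\[
\int\partial_1f\,\partial_1G=c_1N^{2+(d-1)/p-n}N^{1-d}.
\]
Subtract, apply H\"older's inequality and multiply by $N^{d-1}$. For every $1\le q\le\infty$ we get
\begin{equation}\label{eq:tube}
c_1N^{2+(d-1)/p-n}\le CK+CN^{1+(d-1)/q}\|f-\phi\|_{W^{1,q}},
\end{equation}
with constants independent of $L$. Take $q=p$, and let $N$ be the least positive integer for which the left side is at least $2CK$. Then $\|f-\phi\|_{W^{1,p}}\ge c_0N^{1-n}$, which is the claim.
\end{proof}

For part (2) we bound the entropy numbers of $\cB_L$ by induction on $L$. The induction needs an estimate in $L^q$ with $q>2$, so the $L^2$ estimate of \cite{SX} cannot start it. We combine a multiscale decomposition of the parameters, as in \cite{SX}, with an overlap estimate in the manner of C\'ordoba \cite{Cor}.

\begin{lemma}\label{lem:base}
If $4\le q<\infty$ and $(d-3)q<4d-2$, then $e_k(\cB_1,L^q)\le Ck^{-a}$ with $a=(d+3)/(2d)$.
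\end{lemma}

\begin{proof}
{\bf Step 1: decomposition.} Write $\sigma_\theta(x)=\sigma(\omega\cdot x+b)$ for $\theta=(\omega,b)$. Consider the $2d$ faces of $[-1,1]^d\times[-d,d]$ on which some $\omega_l$ equals $1$ or $-1$. For $g\in\cB_0$, the function $\sigma(g)$ is either affine on $\Omega$ or a bounded multiple of some $\sigma_\theta$ with $\theta$ in such a face. In the affine case it is a bounded combination of the $\sigma(x_l)$ and $\sigma(x_1+1)$. It therefore suffices to treat $T=\aco\{\sigma_\theta:\theta\in\Theta\}$ for one face $\Theta$, on which $\omega_l$ is fixed.

Let $I_j$ be piecewise multilinear interpolation in $\theta$ on the grid $\Theta_j=\Theta\cap2^{-j}\ZZ^{d+1}$, and let $I_{-1}=0$. We have $I_j-I_{j-1}=I_j(\mathrm{id}-I_{j-1})$, and $I_j$ forms convex combinations of nodal values. So every element of $T$ is a uniformly convergent sum, over $j\ge0$, of elements of
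\[
T_j=\aco\{g_\theta:\theta\in\Theta_j\},\qquad g_\theta=\sigma_\theta-(I_{j-1}\sigma)_\theta.
\]

Fix $j$, and put $h=2^{-j}$ and $M=h^{-d}\asymp|\Theta_j|$. The map $\theta\mapsto\sigma_\theta(x)$ is Lipschitz, and it is affine on either side of $\omega\cdot x+b=0$. Hence
\[
|g_\theta|\le Ch\mathbf 1_{S_\theta},\qquad S_\theta=\{x\in\Omega:|\omega\cdot x+b|\le Ch\}.
\]
Each $x$ lies in at most $ChM$ of these slabs, because at most $C$ values of $b$ occur for each $\omega$. Moreover,
\begin{equation}\label{eq:slabs}
|S_\theta\cap S_{\theta'}|\le\frac{Ch^2}{h+\|\theta-\theta'\|_\infty}.
\end{equation}
Indeed, the sections of $S_\theta$ in the direction $x_l$ have length at most $Ch$. The difference of the two affine functions does not involve $x_l$ and has modulus at most $2Ch$ on the intersection. This confines the other variables to a set of measure at most $Ch/\|\theta-\theta'\|_\infty$.

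{\bf Step 2: random rounding.} Let $\sum_\theta|y_\theta|\le1$ and $R\in\NN$. Round each $y_\theta$ independently to an adjacent multiple $\widetilde y_\theta$ of $1/R$, with $\EE\widetilde y_\theta=y_\theta$. The rounding error is at most $1/R$ and has variance at most $w_\theta/R$, where $w_\theta=\min\{|y_\theta|,1/R\}$. Put $F=\sum_\theta w_\theta\mathbf 1_{S_\theta}$.

Rosenthal's inequality \cite{Ros} states that $\EE|\sum X_i|^q\le C_q[(\sum\EE X_i^2)^{q/2}+\sum\EE|X_i|^q]$ for independent centered variables. Applied at each $x$, it gives
\begin{equation}\label{eq:ros}
\Delta^q:=\EE\Big\|\sum_\theta(\widetilde y_\theta-y_\theta)g_\theta\Big\|_{L^q}^q\le Ch^qR^{-q/2}\int F^{q/2}+Ch^qR^{1-q}\int F.
\end{equation}
Let $u=M/R$. We have $\|F\|_{L^\infty}\le Chu$, $\int F\le Ch$ and $h^{3/2}R^{-1/2}=M^{-a}u^{1/2}$.

Suppose first that $R\le M$. Use \eqref{eq:slabs}, with the bound $w_{\theta'}\le1/R$ where $\|\theta-\theta'\|_\infty\le hR^{1/d}$ and the bound $\sum w_{\theta'}\le1$ elsewhere. Since $d\ge2$, this yields
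\[
\int F^2\le\frac{Ch}R\sum_{i\in\ZZ^d,\ \|i\|_\infty\le R^{1/d}}\frac1{1+\|i\|_\infty}+ChR^{-1/d}\le ChR^{-1/d}=Ch^2u^{1/d}.
\]
So the first term in \eqref{eq:ros} is at most $C(M^{-a}u^{1/2})^qu^{q/2-2+1/d}$. The second term obeys the same bound, because $(hR)^{-1}\le u^{1/d}$, $u\ge1$ and $q\ge4$ imply
\begin{equation}\label{eq:second}
h^{q+1}R^{1-q}=(M^{-a}u^{1/2})^q(hR)^{1-q/2}\le(M^{-a}u^{1/2})^qu^{q/2-2+1/d}.
\end{equation}
Thus $\Delta\le CM^{-a}u^{\gamma_0}$ with $\gamma_0=1-(2-1/d)/q$. The hypothesis on $q$ says that $\gamma_0<a$.

If $R\ge M$, we only insert $F\le Chu$ in \eqref{eq:ros}. As $hM\ge1$, we get $\Delta\le ChR^{-1}(hM)^{1/2}=CM^{-a}u$.

{\bf Step 3: counting.} We have $\EE\|\widetilde y\|_1=\|y\|_1\le1$. By Markov's inequality, some realization has $\|\widetilde y\|_1\le3$ and error at most $3\Delta$. With $M'=|\Theta_j|$, there are at most $2^{\min\{M',3R\}}\binom{M'+3R}{M'}$ such vectors $\widetilde y$. The logarithm of this number is at most $CR\log(2u)$ if $R\le M$, and at most $CM\log(2/u)$ if $R\ge M$.

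Given $k$, take $R=\lfloor c_0k/\log(2+M/k)\rfloor$ if $k\le C_1M$, and $R=\lceil M2^{c_0k/M}\rceil$ otherwise. Choose first $C_1$ large and then $c_0$ small. Whenever $R\ge1$, there are then at most $2^{k-1}$ vectors. For a fixed $\gamma\in(\gamma_0,a)$ we obtain
\[
e_k(T_j,L^q)\le CM^{-a}(M/k)^\gamma2^{-c_0k/M}.
\]
This also holds when the formula gives $R=0$. In that case $k\le C\log(2M)$, and $T_j$ has radius at most $Ch^{1+1/q}\le CM^{\gamma_0-a}$, by \eqref{eq:second} with $R=1$. Lemma \ref{lem:sum} finishes the proof.
\end{proof}

The induction step combines the entropy of the previous layer with Lemma \ref{lem:line}.

\begin{lemma}\label{lem:step}
Suppose that $e_k(\cB_L,L^q)\le Ck^{-a}$ for all $k$, where $q<\infty$ and $1/2<a<1-1/q$. Put
\[
\widetilde a=\frac12+\frac1d\Big(2-\frac1a\Big).
\]
Then there is $\widetilde q<\infty$ with $1/2<\widetilde a<1-1/\widetilde q$ such that $e_k(\cB_{L+1},L^{\widetilde q})\le Ck^{-\widetilde a}$ for all $k$.
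\end{lemma}

\begin{proof}
Again let $h=2^{-j}$ and $M=h^{-d}$. Let $P_j$ be the orthogonal projection onto the space $U_j$ of functions that are affine in each variable on every dyadic cube of side $h$. These projections are uniformly bounded on all $L^r$, $1\le r\le\infty$. Put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$. Then $\phi=\sum_jQ_j\phi$ uniformly for $\phi\in\cB_{L+1}$.

We have $P_j=P_j^{(1)}\cdots P_j^{(d)}$, where $P_j^{(l)}$ acts on the variable $x_l$. On an interval of length $h$, the $L^1$-distance from a function to the affine functions is at most $h^2$ times the variation of its derivative. Lemma \ref{lem:line} thus gives $\|\phi-P_j^{(l)}\phi\|_{L^1}\le Ch^2$. Telescoping over $l$, we obtain
\begin{equation}\label{eq:L1}
\|Q_j\phi\|_{L^1}\le Ch^2,\qquad\phi\in\cB_{L+1}.
\end{equation}

Choose $\tau$ with $a\tau<1/2<(1-1/q)\tau$, and define $r$ by $1/r=1-\tau+\tau/q$. Then $0<\tau<1$ and $2<r<q$. Let $T=\{Q_j\sigma(g):g\in\cB_L\}$. Since $\sigma$ is $1$-Lipschitz, $T$ can be partitioned into at most $2^{2^i-1}$ sets of $L^q$-diameter at most $C2^{-ia}$. By \eqref{eq:L1} and H\"older's inequality, their $L^r$-diameters are at most
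\[
\delta_i=C\min\{h^{2(1-\tau)}2^{-ia\tau},\,2^{-ia}\}.
\]
The two expressions agree when $2^i=h^{-2/a}$. As $a\tau<1/2<a$, we get
\[
\sum_{i\ge0}2^{i/2}\delta_i\le Ch^{2-1/a}=CM^{1/2-\widetilde a}.
\]
Since $Q_j\cB_{L+1}=\aco T$, Lemma \ref{lem:hull} gives
\begin{equation}\label{eq:Lr}
e_k(Q_j\cB_{L+1},L^r)\le CM^{-\widetilde a}(M/k)^{1/2}.
\end{equation}

We have $r>2$ and $1/2<\widetilde a<1$. So we can choose $\widetilde q\in(r,\infty)$ and $\gamma$ with
\[
\frac1{\widetilde q}<1-\widetilde a,\qquad\frac1r-\frac1{\widetilde q}<\gamma<\widetilde a-\frac12.
\]
The space $U_j$ has dimension $2^dM$. In a local basis, its $L^r$- and $L^{\widetilde q}$-norms are equivalent to the normalized $\ell^r$- and $\ell^{\widetilde q}$-norms, uniformly in $j$. By Lemma \ref{lem:schutt}, the $k$-th entropy number in $L^{\widetilde q}$ of its $L^r$ unit ball is at most $C(M/k)^\gamma2^{-c_0k/M}$. Move the centers in \eqref{eq:Lr} into $U_j$, which at most doubles the radius, and cover each ball once more. This gives
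\[
e_{2k-1}(Q_j\cB_{L+1},L^{\widetilde q})\le CM^{-\widetilde a}(M/k)^{1/2+\gamma}2^{-c_0k/M}.
\]
As $1/2+\gamma<\widetilde a$, Lemma \ref{lem:sum} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}\textnormal{(2)}]
Put $\alpha=s_L$ if $d\ge4$ or $L=1$, and otherwise let $\alpha$ be as in the statement. We first claim that
\begin{equation}\label{eq:entropy}
e_k(\cB_L,L^1)\le Ck^{-\alpha/d}.
\end{equation}
For $L=1$, use Lemma \ref{lem:base} with $q=4$. For $d\ge4$, use it with $q=(4d-4)/(d-3)$, which satisfies $s_1/d<1-1/q$, and then iterate Lemma \ref{lem:step}. By \eqref{eq:rec}, each step turns the exponent $s_\ell/d$ into $s_{\ell+1}/d$. For $d=3$, Lemma \ref{lem:base} allows every finite $q\ge4$. The iteration can then start from any $a\in(1/2,1)$, and \eqref{eq:entropy} follows by taking $a$ close to $1=s_1/d$.

Fix $\zeta\in C_c^\infty(\Omega)$ such that $\psi=\partial_1\zeta$ has $\|\psi\|_{L^2}=1$. Let $N\in\NN$ and $M=N^d$, and let $m$ range over $\{0,\dots,N-1\}^d$. For small $c_0$ and all $y\in[-1,1]^M$, the function
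\[
f_y(x)=c_0N^{-n}\sum_my_m\psi(Nx-m)
\]
belongs to $\cF_{d,n,p}$. Define $(Hg)_m=N^d\int g(x)\psi(Nx-m)\,dx$. Then $Hf_y=c_0N^{-n}y$. Estimating directly, or after an integration by parts, we find
\[
M^{-1}\|Hg\|_1\le C\min\{\|g\|_{L^1},N^{-1}\|\partial_1g\|_{L^1}\}.
\]

Suppose that every $f_y$ is within $\varepsilon$ of $K\cB_L$ in $W^{1,1}$, and use \eqref{eq:entropy} with $k=M$. Then the cube $c_0N^{-n}[-1,1]^M$ is covered by $2^M$ balls of the norm $M^{-1}\|\cdot\|_1$ with radius
\[
\varrho=C(\varepsilon N^{-1}+KN^{-\alpha}).
\]
Such a ball has volume $(2M\varrho)^M/M!\le(2e\varrho)^M$. Comparing volumes gives $c_0N^{-n}\le2e\varrho$. For $N=\lceil(C_1K)^{1/(\alpha-n)}\rceil$ with $C_1$ large, this forces $\varepsilon\ge c_1N^{1-n}$. The claim follows since $\|\cdot\|_{W^{1,1}}\le C\|\cdot\|_{W^{1,p}}$.
\end{proof}

\section{Proof of Theorem \ref{thm:mixed}}\label{sec:mixed}

Denote the three numerators in the definition of $\Gamma$ by $\kappa_0,\kappa_1,\kappa_2$ and the three denominators by $\epsilon_0,\epsilon_1,\epsilon_2$. All $\epsilon_l$ are positive. Let $*$ be the index with $\kappa_*/\epsilon_*=\Gamma$.

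\begin{proof}[Proof of the upper bound]
Take an array from \eqref{eq:wavelet} with $N=2^j$, and rank its entries by decreasing modulus. Cut it into groups ending at the ranks
\[
m=1,\,2,\,4,\,\dots,\,N,\ 2^{d-1}N,\ 2^{2(d-1)}N,\,\dots,\,N^d.
\]
Each pair $(N,m)$ equals $(2^{i_0+i_1+i_2},2^{i_1+di_2})$ for a unique $i\in\NN_0^3$ with $i_0i_2=0$. The group has at most $m$ entries, each bounded by $A=CN^{-n}(N^d/m)^{1/p}$. By \eqref{eq:bern}, the corresponding function has $W^{1,q}$-norm at most $CAN^{1-d/q}m^{1/q}\le C2^{-\epsilon\cdot i}$.

This function can be approximated in $W^{1,\infty}$ to any accuracy, with a width independent of $f$. The norm needed is $CANm$ if $m\le N$, by Lemma \ref{lem:shallow}, and $CAN^2(m/N)^{1/p_L}$ if $m>N$, by Lemma \ref{lem:key}. In both cases it is at most $C2^{\kappa\cdot i}$.

Put $\epsilon'_*=\epsilon_*$, and for $l\ne*$ choose $\epsilon'_l$ with $\max\{0,\kappa_l/\Gamma\}<\epsilon'_l<\epsilon_l$. Approximate the finitely many groups with $\epsilon'\cdot i\le J$ to total accuracy $2^{-J}$, and discard the others. Summing first over $i_*$, we obtain
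\[
\sum_{\epsilon'\cdot i>J}2^{-\epsilon\cdot i}\le C2^{-J}\prod_{l\ne*}\sum_{i_l\ge0}2^{-(\epsilon_l-\epsilon_l')i_l},\qquad
\sum_{\epsilon'\cdot i\le J}2^{\kappa\cdot i}\le C2^{\Gamma J}\prod_{l\ne*}\sum_{i_l\ge0}2^{(\kappa_l-\Gamma\epsilon'_l)i_l}.
\]
All these series converge. So the error is at most $C2^{-J}$ and the norm is at most $C_12^{\Gamma J}$. Choose $J\in\RR$ with $C_12^{\Gamma J}=K$.
\end{proof}

\begin{proof}[Proof of the lower bound]
If $*=2$, the claim follows from the proof of Theorem \ref{thm:lower}(2), which bounds the error in $W^{1,1}$ from below. If $*=1$, inequality \eqref{eq:tube} reads
\[
c_1N^{\kappa_*}\le CK+CN^{\kappa_*+\epsilon_*}\|f-\phi\|_{W^{1,q}}.
\]
If $*=0$, the argument for \eqref{eq:tube} gives the same inequality with $G=\zeta(N\cdot)$ and $f=c_0N^{d/p-n}G$, since $\kappa_0+\epsilon_0=d/q$. In both cases take $N=\lceil(C_1K)^{1/\kappa_*}\rceil$ with $C_1$ large. The error is then at least $c_0N^{-\epsilon_*}\asymp K^{-1/\Gamma}$.
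\end{proof}

\section{Conclusions}\label{sec:concl}

The path norm needed to approximate $W^{n,p}$ in $W^{1,p}$ is set by two obstructions. Oscillation along a thin tube gives the index $2+(d-1)/p$ at every depth. The entropy of networks of depth $L$ gives the index $s_L$. For $d\ge4$, $n<s$ and $p\ne p_L$, the larger of the two determines the exact order.

Three questions remain. We do not know whether the logarithm is needed for exceptional pairs, nor the exact order in the low-dimensional cases of Remark \ref{rem:gaps}. It would also be useful to know the smallest width at which the optimal order in $K$ is attained.

\appendix
\section{Auxiliary lemmas}

The first three lemmas are quoted from the literature.

\begin{lemma}[{\cite[Proposition 2.5]{JWY}}]\label{lem:calculus}
The class $\Net(W,L,K)$ increases with each of $W,L,K$. Let $\phi_i\in\Net(W_i,L_i,K_i)$, $i=1,2$, have compatible input and output dimensions, let $L=\max\{L_1,L_2\}$, and let $y_1,y_2\in\RR$. Then
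\begin{align*}
\phi_2\circ\phi_1&\in\Net(\max\{W_1,W_2\},L_1+L_2,K_2\max\{K_1,1\}),\\
(\phi_1,\phi_2)&\in\Net(W_1+W_2,L,\max\{K_1,K_2\}),\\
y_1\phi_1+y_2\phi_2&\in\Net(W_1+W_2,L,|y_1|K_1+|y_2|K_2).
\end{align*}
\end{lemma}

The next statement is \cite[Theorem 2]{Sie} for the ReLU, rescaled and applied to the positive and negative parts of a measure.

\begin{lemma}\label{lem:siegel}
Let $\mu$ be a signed measure on $\mathbb{S}^{d-1}\times[-\sqrt d,\sqrt d]$ of total variation at most $\Lambda$, and let $u(x)=\int\sigma(\omega\cdot x+b)\,d\mu(\omega,b)$. For every $W\in\NN$ there is $\phi\in\Net(2W,1,C\Lambda)$ with
\[
\|u-\phi\|_{L^\infty}\le C\Lambda W^{-\frac12-\frac3{2d}},\qquad\|\nabla(u-\phi)\|_{L^\infty}\le C\Lambda W^{-\frac12-\frac1{2d}},
\]
where $C=C(d)$.
\end{lemma}

\begin{lemma}[Sch\"utt \cite{Sch}]\label{lem:schutt}
Let $1\le r<q<\infty$, and let $U$ be the unit ball of the real space $\ell^r_M$. With $C=C(r,q)$,
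\[
e_k(U,\ell^q_M)\le C\begin{cases}\big(k^{-1}\log(2M/k)\big)^{1/r-1/q},&1\le k\le M,\\ 2^{-k/M}M^{1/q-1/r},&k\ge M.\end{cases}
\]
\end{lemma}

The last two lemmas use standard techniques, and we include proofs. The first combines Maurey's sampling argument with chaining; see \cite{CKP} for results of this type.

\begin{lemma}\label{lem:hull}
Let $2\le r<\infty$ and $0\in T\subset L^r$. Let $\delta_0\ge\delta_1\ge\dots>0$ and $D=\sum_i2^{i/2}\delta_i<\infty$. Suppose that, for each $i\ge0$, the set $T$ has a partition into at most $2^{2^i-1}$ sets of diameter at most $\delta_i$. Then $e_k(\aco T,L^r)\le C(r)Dk^{-1/2}$.
\end{lemma}

\begin{proof}
Pick a point in each cell, and let $\pi_i(x)$ be the point of the $i$-th partition assigned to $x$, with $\pi_0=0$. For $i\ge1$, the difference $\Delta_i=\pi_i-\pi_{i-1}$ takes at most $2^{2^{i+1}}$ values, each of norm at most $2\delta_{i-1}$.

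An element of $\aco T$ has the form $\EE[\epsilon X]$ for a random pair $(\epsilon,X)\in\{\pm1\}\times T$ with finitely many values. If $2^I\le k<2^{I+1}$, it differs from $\sum_{i=1}^I\EE[\epsilon\Delta_i(X)]$ by at most $\delta_I\le2Dk^{-1/2}$. Replace the $i$-th expectation by the mean of $k_i=\lceil k\delta_{i-1}2^{-i/2}/D\rceil$ samples, all independent. Since $L^r$ has type $2$, the mean square error is at most $C\sum_i\delta_{i-1}^2/k_i\le CD^2/k$. The logarithm of the number of possible outcomes is at most $C\sum_{i\le I}2^ik_i\le Ck$.

This proves the bound for all indices above a constant. For smaller indices, note that $\aco T$ has radius at most $\delta_0\le D$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $0<\gamma<a$ and $M_j=2^{jd}$. Let $T_j$, $j\ge0$, be symmetric subsets of a Banach space $X$ with
\[
e_k(T_j,X)\le CM_j^{-a}(M_j/k)^\gamma2^{-c_0k/M_j}\qquad\text{for all }j\text{ and }k.
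\]
If each element of $T$ is a convergent sum $\sum_jx_j$ with $x_j\in T_j$, then $e_k(T,X)\le Ck^{-a}$.
\end{lemma}

\begin{proof}
Fix $0<\epsilon<\min\{d,d(a-\gamma)/\gamma\}$. For $J\in\NN_0$ put $k_j=\lceil M_J2^{-\epsilon|j-J|}\rceil$, so that $k:=1+\sum_j(k_j-1)\le CM_J$. Add coverings of the sets $T_j$, using the center $0$ whenever $k_j=1$. This gives $e_k(T,X)\le\sum_je_{k_j}(T_j,X)$.

For $j=J+i$ with $i\ge0$, the summand is at most $CM_J^{-a}2^{-i(d(a-\gamma)-\epsilon\gamma)}$. For $j=J-i$, it is at most $CM_J^{-a}2^{dai}2^{-c_02^{(d-\epsilon)i}}$. Hence $e_k(T,X)\le CM_J^{-a}$. The lemma follows because $J$ is arbitrary and entropy numbers are non-increasing.
\end{proof}

\end{document}
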